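\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CPP}{\mathbb{CPP}}
\newcommand{\DNN}{\mathbb{DNN}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\Large On the necessity of block-clique graph structures for decomposing completely positive reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The completely positive reformulation of a quadratic optimization problem splits into small cones if its sparsity graph lies in a block-clique graph with small cliques. We prove a converse for formulations that may use auxiliary variables, any number of convex semialgebraic cones of bounded dimension, and semidefinite cones of unlimited order. It covers chordal graphs, $3$-connected graphs, and graphs with a node adjacent to all others, provided that boundedly many nodes of degree two are attached to any edge of a block. For pentadiagonal matrices of order $n\ge5$, no reduction is possible at all: every formulation contains a non-semidefinite cone of dimension at least $3n-3$. The dense completely positive cone is irreducible in the same sense. We also give chordal graphs on $n$ nodes, with cliques of size three, for which every semidefinite relaxation as strong as the doubly nonnegative one needs a block of order $n/2$.
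\end{abstract}

\section{Introduction}

Many nonconvex quadratic optimization problems (QOPs) have exact completely positive programming (CPP) reformulations \cite{Burer}, and doubly nonnegative (DNN) relaxations are their standard tractable substitutes. Both minimize a linear function of a matrix $X$ subject to linear constraints and a cone constraint, $X\in\CPP^n$ or $X\in\DNN^n$. Suppose that the off-diagonal nonzeros of the data matrices lie on the edges of a graph $G$. Then the problem depends only on the projection of the cone onto the diagonal and the edges of $G$. We write $\CPP(G)$ and $\DNN(G)$ for these projections.

In semidefinite programming (SDP), the corresponding projection is described by one small cone for each maximal clique of a chordal extension of $G$ \cite{Fukuda,Grone}. Kim, Kojima and Toh \cite{KKT} carried this technique over to CPP and DNN problems. Their method needs a \emph{block-clique} extension, in which two maximal cliques share at most one node. They point out that such structures may be rare. The restriction comes from the completion theorem of Drew and Johnson \cite{DJ}, which concerns constraints on the specified principal submatrices. That theorem leaves open whether auxiliary variables or other cones could give CPP problems a chordal decomposition.

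The main purpose of this paper is to show that they cannot. We allow any finite number of auxiliary variables and of closed convex semialgebraic cones, and we treat semidefinite cones of every order as free of charge. The \emph{width} $w(G)$ is the least $m$ such that $\CPP(G)$ has a formulation in which all other cones have dimension at most $m$. Our main result, Theorem~\ref{th:main}, states that
\begin{quote}
\emph{the width is bounded on a class of graphs if and only if the graphs have block-clique extensions with bounded cliques.}
\end{quote}
It applies to chordal graphs, to $3$-connected graphs, and to graphs with a node adjacent to all others, which arise from QOPs with arbitrary linear terms. We assume one further condition: in each block, boundedly many nodes of degree two are attached to the same edge. This holds for bounded-degree graphs and for $3$-connected graphs. We do not know whether it can be dropped.

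We also determine the width exactly for a family of graphs that includes the pentadiagonal and the dense patterns of order $n\ge5$ (Theorem~\ref{th:prime}). There it equals the dimension of $\CPP(G)$, so no decomposition helps. Theorem~\ref{th:dnn} shows that DNN relaxations have no chordal decomposition either.

The closest earlier result is that of Bodirsky, Kummer and Thom \cite{BKT}, who answered a question of Scheiderer \cite{Scheiderer} by showing that the copositive cone of order $n\ge5$ has no SDP formulation. By duality, this says $w(K_n)>0$. We obtain $w(K_n)=n(n+1)/2$. Fawzi \cite{Fawzi}, Averkov \cite{Averkov} and Saunderson \cite{Saunderson} bound the size of the cones in a formulation from below by means of neighborliness. Their obstruction disappears once large semidefinite cones are admitted. Shaked-Monderer \cite{SM} studied the graphs with $\CPP(G)=\DNN(G)$, in dual form, and showed that the pentadiagonal pattern of order five is not one of them. Sufficient conditions for exact sparse formulations are given in \cite{Gabl,Khajavirad,KKA}.

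Our argument uses the following known results and ideas.
\begin{description}
\item{(a)} The factorization of valid inequalities through a conic formulation \cite{GPT}, with semialgebraic choices as in \cite{Scheiderer}.
\item{(b)} The reduction of SDP formulations to sums of squares with fractional exponents \cite{BKT}.
\item{(c)} The restriction of such sums to faces on which a form is a perfect square. See \cite[Example 3.4]{BKT} and the references there.
\item{(d)} The copositive matrices of Hoffman and Pereira \cite{HP}.
\end{description}
We extend (b) to all semialgebraic cones: a cone of dimension $m$ contributes a nonnegative summand with at most $m$ monomials. We then construct sparse quadratic functions for which one summand is forced to contain monomials from all parts of the graph.

Section 2 contains the definitions and preliminary lemmas. In Section 3, we prove the reduction and lower bounds for three families of trees. Section 4 presents the main results, and Section 5 applies them to banded and dense QOPs. Open questions are given in Section 6.

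\section{Preliminaries}

\subsection{Notation and symbols}

Let $\mathbb{S}^n_+$ be the positive semidefinite cone, $\DNN^n$ the cone of its entrywise nonnegative members, and $\CPP^n$ the convex hull of $\{xx^T:x\in\R^n_+\}$. The projections $\CPP(G)$ and $\DNN(G)$ are closed because they retain the diagonal. Their dimension is $|V(G)|+|E(G)|$. We write $t_+=\max\{t,0\}$.

For a graph $H$ on $\{1,\ldots,n\}$, let $\widehat H$ be obtained by adding a node $0$ adjacent to all others. For $x\in\R^n_+$, let $\phi_H(x)\in\CPP(\widehat H)$ be the projection of $(1,x)(1,x)^T$. Let $\cQ(H)$ be the space of polynomials of degree at most two in which $x_ix_j$ $(i\ne j)$ occurs only for $ij\in E(H)$. It has two subcones:
\begin{itemize}
\item $\cQ_+(H)$ consists of the members that are nonnegative on $\R^n_+$.
\item $\cQ_D(H)$ consists of the members that are a sum of squares of affine functions plus a polynomial with nonnegative coefficients. The two parts need not be sparse.
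\end{itemize}
After homogenization, their members are nonnegative linear functions on $\CPP(\widehat H)$ and $\DNN(\widehat H)$, respectively.

\subsection{Block-clique graphs and minors}

A graph is \emph{chordal} if it has no induced cycle of length at least four. A \emph{block} is a maximal connected subgraph without a cut node. The block-clique graphs are those whose blocks are complete. Hence $G$ has a block-clique extension with cliques of size at most $k$ exactly when its blocks have at most $k$ nodes. A \emph{minor} is obtained by deleting nodes and edges and contracting edges.

We use three families of trees. The \emph{path} $P_k$ has $k$ nodes. The \emph{spider} $S_k$ has a center and $k$ legs of two nodes each. The \emph{double star} $D_k$ has two adjacent centers, each with $k$ leaves. For a connected graph $H$, define
\[
\rho(H)=|V(H)|-\max_{v}\,\#\{\text{leaves of $H$ adjacent to $v$}\}.
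\]

\begin{lemma}\label{le:graph}
Let $k\ge3$. If a connected graph $H$ has none of $P_{k+1}$, $S_{k+1}$ and $D_{k+1}$ as a minor, then $\rho(H)\le9k^2$.
\end{lemma}

\begin{proof}
We may assume $|V(H)|\ge3$. Let $T$ be any spanning tree. Its inner nodes form a subtree, which has at most $k$ leaves since $S_{k+1}$ is excluded. That subtree is covered by $k$ paths, so $T$ has at most $k^2$ inner nodes.

There is a node $v$ such that each component of $T-v$ contains at most $k$ leaves of $T$. Otherwise, let every node point to its neighbor in a component with more than $k$ leaves. Some edge is then used in both directions, and contracting the inner nodes on each side of it yields $D_{k+1}$. At most $k$ components of $T-v$ have two or more nodes, again since $S_{k+1}$ is excluded. Thus all but at most $k^2$ leaves are adjacent to $v$, and $\rho(T)\le2k^2$.

Now let $v$ attain the maximum in $\rho(T)$. Let $S$ be the set of leaves of $T$ attached to $v$ that are not leaves of $H$, so that $\rho(H)\le\rho(T)+|S|$. Each $s\in S$ has a neighbor $s^*\ne v$ in $H$. The edges $ss^*$ form a graph with at most one cycle in each component, which is $3$-colorable. Choose $S'\subset S$ of size $\lfloor|S|/3\rfloor$ that is independent in this graph. Replacing $sv$ by $ss^*$ for all $s\in S'$ gives a spanning tree $T'$. In $T'$, no node of $S'$ is adjacent to $v$, while at least $|S|-2|S'|\ge|S'|$ leaves are. Hence $|S'|\le\rho(T')\le2k^2$, and $\rho(H)\le8k^2+2$.
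\end{proof}

\subsection{Conic formulations and their width}

A \emph{formulation of type $(m,r)$} of a convex set $C$, where $m\ge0$ and $r\ge1$, is a representation $C=\pi(\mathcal L\cap K)$. Here $\pi$ is an affine map, $\mathcal L$ is an affine subspace, and $K$ is a finite product of cones. Each factor is either $\mathbb{S}^{s}_+$ with $s\le r$ or a closed convex semialgebraic cone of dimension at most $m$.

The \emph{width} $w(C)$ is the least $m$ for which a formulation of type $(m,r)$ exists for some $r$, and is $\infty$ if there is none. We put $w(G)=w(\CPP(G))$. The width does not increase under affine sections and affine images.

\begin{lemma}\label{le:basic}
{\rm(i)} $w(G)\le\max_B(|V(B)|+|E(B)|)$, where $B$ runs over the blocks of $G$.
{\rm(ii)} If $G'$ is a minor of $G$, then $w(G')\le w(G)$.
\end{lemma}

\begin{proof}
(i) This is the decomposition of \cite{KKT}. By \cite{DJ}, a partial matrix on a block-clique graph has a CPP completion if all its clique submatrices are CPP. Completing each block first, we see that $X\in\CPP(G)$ if and only if its restriction to each block $B$ lies in $\CPP(B)$.

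(ii) Deletions are projections. The equation $X_{ii}-2X_{ij}+X_{jj}=0$ selects the face generated by the $xx^T$ with $x_i=x_j$. The cone for the graph with $ij$ contracted is a projection of this face.
\end{proof}

\subsection{Generalized polynomials}

A \emph{generalized polynomial} is a finite sum $\sum_\alpha c_\alpha x^\alpha$ whose exponent vectors are nonnegative and rational. Its degree is the largest $|\alpha|=\sum_i\alpha_i$ that occurs. It is continuous on $\R^n_+$ and analytic in the interior, and it determines its coefficients.

In the next two lemmas, $\ell$ and $\lambda_1,\ldots,\lambda_s$ are nonconstant affine functions on $\R^2$. The $\lambda_i$ are positive on an open convex set $U$ that meets the line $\ell=0$. We assume that
\begin{equation}\label{eq:distinct}
\text{on the line $\ell=0$, the $\lambda_i$ are nonconstant and have distinct zeros.}
\end{equation}

\begin{lemma}\label{le:rigid}
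Let $d\in\{1,2\}$, and let $p$ be a generalized polynomial of degree at most $d$. Suppose that $p(\lambda_1,\ldots,\lambda_s)$ vanishes to order $d$ along $U\cap\{\ell=0\}$. Then on $U$, its terms with integer exponents sum to $c\,\ell^d$ for some $c\in\R$, and its other terms sum to zero.
\end{lemma}

\begin{proof}
Group the terms by the fractional part $\kappa\in[0,1)^s$ of the exponent. This gives $p(\lambda)=\sum_\kappa\lambda^\kappa p_\kappa$, where $p_\kappa$ is an ordinary polynomial on $\R^2$ of degree at most $d-|\kappa|$.

Parametrize the line by $t$. By \eqref{eq:distinct}, analytic continuation in $t$ around the zero of $\lambda_i$ multiplies $\lambda^\kappa$ by $\exp(2\pi\sqrt{-1}\,\kappa_i)$. Distinct $\kappa$ give distinct characters, so the $\lambda^\kappa$ are linearly independent over the rational functions of $t$. Hence $\ell$ divides every $p_\kappa$. If $d=2$, we divide by $\ell$ and repeat. Thus $\ell^d$ divides every $p_\kappa$, and the degree bound gives the assertion.
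\end{proof}

\begin{lemma}\label{le:boundary}
Let $h=p(\lambda_1,\ldots,\lambda_s,b)$ on $U\times\R_+$, where $p$ is a generalized polynomial of degree at most one. Suppose that $h=\ell$ for $b=0$, and that $h^2\le\ell^2+O(b)$ as $b\downarrow0$ at each point of $U$. Then $h=\ell+\gamma b$, where $\gamma$ is the coefficient of the monomial $b$ in $p$.
\end{lemma}

\begin{proof}
Write $h=\ell+\gamma b+\sum_{0<\nu<1}b^\nu k_\nu$, where $k_\nu$ has degree at most $1-\nu$ in $\lambda$. Suppose that some $k_\nu$ is not identically zero on $U$, and take the least such $\nu$. Then $h^2=\ell^2+2\ell k_\nu b^\nu+o(b^\nu)$, so $\ell k_\nu\le0$ on $U$. Since $\ell$ changes sign, $k_\nu$ vanishes on the line. By Lemma~\ref{le:rigid}, $k_\nu=c\,\ell$ is the sum of its terms with integer exponents. That sum is constant because $1-\nu<1$. Hence $k_\nu=0$, a contradiction.
\end{proof}

\section{Exploiting the scaling invariance of valid inequalities}

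A \emph{decomposition} of a function $f$ on a set $Z\subset\R^n_+$ is an identity
\begin{equation}\label{eq:dec}
f=\sum_i g_i+\sum_i h_i^2\ \text{ on }Z,\qquad g_i\ge0\ \text{ on }Z,
\end{equation}
where the $g_i$ and $h_i$ are generalized polynomials of degree at most two and one, respectively. A family $\cF$ has an \emph{$(m,r)$-scheme} if there are finitely many exponent sets $A_i$ and $A_i'$, with $|A_i|\le m$ and $|A_i'|\le r$, such that every $f\in\cF$ has a decomposition on $\R^n_+$ with $g_i$ supported on $A_i$ and $h_i$ on $A_i'$. The exponent sets do not depend on $f$.

\subsection{Reduction of formulations to schemes}

\begin{theorem}\label{th:scheme}
Let $\phi$ be a polynomial map and $C$ a convex set containing $\phi((0,\delta)^n)$ for some $\delta>0$. Let $\cF$ be a family of polynomials of degree at most two that is closed under positive scaling of each variable. Assume that each $f\in\cF$ equals $\mu\circ\phi$ for an affine function $\mu$ that is nonnegative on $C$. If $C$ has a formulation of type $(m,r)$, then $\cF$ has an $(m,r)$-scheme.
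\end{theorem}

\begin{proof}
We use the following standard facts \cite{BCR}. First-order definable sets are semialgebraic, and semialgebraic surjections have semialgebraic sections. A semialgebraic function is analytic on a dense open set. A bounded semialgebraic function of $\tau>0$ converges as $\tau\downarrow0$.

\emph{Step 1: factorization.} Replace $K$ by its smallest face containing $\mathcal L\cap K$, and work in the span of that face. It is a product of faces of the factors, so the type is preserved. Now $\mathcal L$ meets the interior of $K$. Choose a semialgebraic map $z:(0,\delta)^n\to\mathcal L\cap K$ with $\pi\circ z=\phi$. By conic duality, each $f\in\cF$ satisfies
\[
f(x)=\langle z(x),y\rangle+\beta\quad\text{for some }y\in K^*,\ \beta\ge0.
\]
A factor of dimension at most $m$ contributes a nonnegative function in the span of at most $m$ coordinates of $z$. A semidefinite factor contributes $\langle X(x),Y\rangle=\|X(x)^{1/2}Y^{1/2}\|_F^2$. This is a sum of squares of functions, each in the span of the entries of one row of $X(x)^{1/2}$. Finally, $\beta$ is the square of a constant.

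Thus every $f\in\cF$ satisfies the identity and the inequalities in \eqref{eq:dec} on $(0,\delta)^n$. Each $g_i$ and each $h_i$ is taken from a fixed space of semialgebraic functions, of dimension at most $m$ and $r$, respectively.

\emph{Step 2: passage to invariant spaces.} Let $\Omega_j=(0,\infty)^j\times(0,\delta)^{n-j}$. Suppose that we have such spaces on $\Omega_{j-1}$, invariant under scaling of $x_1,\ldots,x_{j-1}$. Let $\sigma_\tau$ multiply $x_j$ by $\tau$. For each of the spaces $V$, let $V'$ consist of the functions on $\Omega_j$ of the form
\[
v'(x)=\lim_{\tau\downarrow0}v_\tau(\sigma_\tau x),
\]
where $\tau\mapsto v_\tau\in V$ is semialgebraic and the limit is finite for every $x$.

Then $V'$ is a vector space of semialgebraic functions. Any $\dim V+1$ of its members, evaluated at equally many points, give a limit of singular matrices. Hence $\dim V'\le\dim V$. The earlier invariances are inherited. Replacing $v_\tau$ by $v_{\tau/t}$ shows that $V'$ is also invariant under $\sigma_t$.

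Given $f\in\cF$, choose summands for $f\circ\sigma_\tau^{-1}\in\cF$ semialgebraically in $\tau$. For $x\in\Omega_j$ and small $\tau$,
\[
f(x)=\sum_i g_{i,\tau}(\sigma_\tau x)+\sum_i h_{i,\tau}(\sigma_\tau x)^2 .
\]
Every summand lies between $0$ and $f(x)$. So all $g_{i,\tau}(\sigma_\tau x)$ and $h_{i,\tau}(\sigma_\tau x)$ converge, and the spaces $V'$ serve on $\Omega_j$. After $n$ steps, we have spaces on $(0,\infty)^n$ that are invariant under all scalings.

\emph{Step 3: monomials.} Let $V$ be one of these spaces. Its members are analytic near a common point, hence everywhere by invariance. The commuting operators $x_j\partial/\partial x_j$ preserve $V$. Each of their joint generalized eigenspaces in $V\otimes\mathbb C$ is $x^\alpha$ times a space of polynomials in $\log x_1,\ldots,\log x_n$ that is closed under differentiation. It contains $x^\alpha$, and semialgebraicity forces $\alpha\in\mathbb Q^n$. If it were larger than $\mathbb Cx^\alpha$, some nonconstant affine function of the $\log x_j$ would be semialgebraic, which is false. Hence $V$ is spanned by $\dim V$ monomials.

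Finally, $0\le g_i\le f$ and $h_i^2\le f$. Letting $x_j\downarrow0$ excludes negative exponents, and letting $x\to\infty$ along rays gives the degree bounds. We discard the exponents that never occur and extend the identities to $\R^n_+$ by continuity.
\end{proof}

\begin{lemma}\label{le:face}
Let $\cF$ be $\cQ_+(H)$ or $\cQ_D(H)$, and suppose that $\cF$ has an $(m,r)$-scheme.
\begin{description}
\item{\rm(i)} Let $\mathcal A$ be defined by affine equations, each involving one node or two adjacent nodes, and let $Z=\mathcal A\cap\R^n_+\ne\emptyset$. Let $f\in\cQ(H)$ be nonnegative on $Z$. If $\cF=\cQ_D(H)$, assume also that $f$ agrees on $\mathcal A$ with some $s\in\cQ_D(K_n)$. Then $f$ has a decomposition on $Z$ with the exponent sets of the scheme.
\item{\rm(ii)} The corresponding family for any minor of $H$ has an $(m,r)$-scheme.
\end{description}
\end{lemma}

\begin{proof}
(i) Let $\Lambda\in\cQ(H)$ be the sum of the squared residuals of the equations. For $\epsilon>0$, we claim that
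\[
f_\epsilon=f+\epsilon(1+\|x\|^2)+M\Lambda
\]
lies in $\cF$ for large $M$. After homogenization, $f+\epsilon(1+\|x\|^2)$ is positive at every nonnegative unit vector where $\Lambda$ vanishes. Compactness gives the claim for $\cQ_+(H)$. For $\cQ_D(H)$, the same argument on the whole unit sphere makes $f_\epsilon-s$ a sum of squares.

Now restrict decompositions of $f_\epsilon$ to $Z$ and let $\epsilon\downarrow0$. The summands are pointwise bounded and lie in fixed finite-dimensional spaces, so a subsequence converges.

(ii) Apply (i) with the equations $x_i=x_j$ for contracted edges and $x_i=0$ for deleted nodes. Each monomial restricts to a monomial or to zero.
\end{proof}

\subsection{Paths and spiders}

We construct a sparse quadratic function that is a perfect square on each member of a long chain of faces.

Let $k\ge1$. Color the points $0,1,\ldots,k$ black or white, with $0$ black and $1$ white. The black points cut $\R$ into closed \emph{black intervals}, and the white points cut it into closed \emph{white intervals}. There are $k+3$ intervals in all. Each of the $k+2$ \emph{cells}
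\[
J_0=(-\infty,0),\qquad J_j=(j-1,j)\ \ (1\le j\le k),\qquad J_{k+1}=(k,\infty)
\]
lies in one black interval $B_j$ and one white interval $W_j$. For $0\le j\le k$, let $I_j$ be the unique interval with $j$ in its interior. Take a variable $p_I\in I$ for each interval $I$, and define
\begin{equation}\label{eq:chain}
\ell_j=p_{B_j}-p_{W_j},\qquad f=\sum_{j=0}^{k+1}\ell_j^2-\sum_{j=0}^{k}(p_{I_j}-j)^2 .
\end{equation}

The function $f$ is nonnegative. Indeed, consider the segment between $p_{B_j}$ and $p_{W_j}$. Its part to the right of $J_j$ has length $(p_{I_j}-j)_+$, and its part to the left has length $(j-1-p_{I_{j-1}})_+$. One part is absent for an unbounded cell. So $\ell_j^2$ is at least the sum of the squares of these lengths, and summing over $j$ gives $f\ge0$.

Let $U_j$ be the face on which $p_{B_j}$ and $p_{W_j}$ vary, while every other $p_I$ is the endpoint of $I$ nearest to $J_j$. On $U_j$, the term $\ell_i^2$ cancels against $(p_{I_{i-1}}-(i-1))^2$ if $i>j$, and against $(p_{I_i}-i)^2$ if $i<j$. Hence
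\begin{equation}\label{eq:square}
f=\ell_j^2\ \text{ on }U_j .
\end{equation}
On $U_j\cap U_{j+1}$ only $p_{I_j}$ varies, and there $\ell_j=\ell_{j+1}\not\equiv0$.

As coordinates we use the $2k+2$ distances $x_{I,e}=|p_I-e|$, where $e$ is a finite endpoint of $I$. The product of the intervals becomes the set $Z\subset\R^{2k+2}_+$ defined by $x_{I,e}+x_{I,e'}=e'-e$ for the bounded intervals $I=[e,e']$.

\begin{lemma}\label{le:chain}
In every decomposition of \eqref{eq:chain} on $Z$, some $g_i$ equals $c\,\ell_j^2$ on $U_j$ for all $j$, with a common constant $c>0$. This $g_i$ has at least $2k+5$ terms.
\end{lemma}

\begin{proof}
The finite endpoints of $B_j$ and $W_j$ are distinct. So the coordinates that vary on $U_j$ satisfy \eqref{eq:distinct} with $\ell=\ell_j$. By \eqref{eq:square} and Lemma~\ref{le:rigid},
\[
g_i=c_i\ell_j^2\quad\text{and}\quad h_i=c_i'\ell_j\quad\text{on }U_j .
\]
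Comparison on $U_j\cap U_{j+1}$ shows that the constants do not depend on $j$. Also $c_i\ge0$ and $\sum c_i+\sum(c_i')^2=1$.

Suppose that all $c_i$ vanish. Then $h=\sum c_i'h_i$ equals $\ell_j$ on each $U_j$, and $h^2\le f$ on $Z$ by the Cauchy--Schwarz inequality. Let $a$ and $b$ be the coordinates of the half-lines $B_0$ and $W_{k+1}$. Letting $b\to\infty$ in $U_{k+1}$ shows that the monomial $b$ has coefficient $-1$ in $h$. Now start from $U_0$, where $b=0$, and let $b$ range over $\R_+$. On this set, Lemma~\ref{le:boundary} gives
\[
h=\ell_0-b=-a-b-p_{W_0}.
\]
Put $a=b=\tau$ and fix $p_{W_0}$. As $\tau\to\infty$, we have $h^2=4\tau^2+O(\tau)$. In $f$, the coefficients of $a^2$ and $b^2$ are $1$ by \eqref{eq:square}. There is no term $ab$, since $B_0$ and $W_{k+1}$ share no cell. Thus $f=2\tau^2+O(\tau)$, which contradicts $h^2\le f$.

So $c_i>0$ for some $i$. By Lemma~\ref{le:rigid}, the terms of $g_i$ with integer exponents in the coordinates varying on $U_j$ already sum to $c_i\ell_j^2$ on $U_j$. Hence $g_i$ has a term that is the product of a coordinate of $B_j$ and a coordinate of $W_j$. For each interval, it also has a term of degree two in the coordinates of that interval. These terms contain no further variables because $\deg g_i\le2$. They are therefore distinct, and there are $(k+2)+(k+3)$ of them.
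\end{proof}

For $k=1$, we have $Z=\R^4_+$. Denote the coordinates of $(-\infty,0]$, $(-\infty,1]$, $[0,\infty)$ and $[1,\infty)$ by $a,x,y,b$. Then \eqref{eq:chain} becomes
\begin{equation}\label{eq:q}
q=(x+y-1)^2+a^2+2a(1-x)+b^2+2b(1-y).
\end{equation}
By Lemma~\ref{le:chain}, every decomposition of $q$ has a summand $g_i$ that equals $c(x+y-1)^2$ for $a=b=0$, with $c>0$.

\begin{lemma}\label{le:path}
Let $k\ge1$, and let $H$ be $P_{2k+2}$ or $S_{k+1}$. If $\cQ_+(H)$ has an $(m,r)$-scheme, then $m\ge2k+5$.
\end{lemma}

\begin{proof}
Form a graph on the coordinates $x_{I,e}$ as follows. Join the two coordinates of each bounded interval. For each $j$, join some coordinate of $B_j$ to some coordinate of $W_j$. On $Z$, the function \eqref{eq:chain} is a quadratic with this sparsity pattern. By Lemmas~\ref{le:face} and~\ref{le:chain}, it suffices to realize such a graph inside $H$.

If the colors alternate, the cells link the intervals in a row, and we can obtain $P_{2k+2}$. If only the point $0$ is black, take $[0,\infty)$ as the center. The pair $(-\infty,1]$, $(-\infty,0]$ forms one leg, each of the $k-1$ bounded intervals forms a leg, and $[k,\infty)$ is a leaf. This is a subgraph of $S_{k+1}$.
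\end{proof}

\subsection{Double stars}

Here we bend a line of zeros of $q$ slightly at many points. The summand found in Lemma~\ref{le:chain} has to follow every bend.

\begin{lemma}\label{le:double}
Let $k\ge3$. If $\cQ_+(D_{k+1})$ has an $(m,r)$-scheme, then $m\ge k/2$.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix $0<\xi_1<\cdots<\xi_k<1$. Let $\psi$ be the piecewise linear interpolant of $(t-\xi_1)(\xi_k-t)$ at these points, extended by zero. Its slope changes at every $\xi_j$. For small $\theta>0$, the function $Y(t)=1-t+\theta\psi(t)$ is a decreasing bijection of $\R$. Define
\[
\Phi(x,y)=2\int_{Y^{-1}(y)}^{x}(y-Y(t))\,dt .
\]
Then $\Phi\ge0$, and $\Phi=0$ on the graph of $Y$. Moreover,
\begin{equation}\label{eq:Phi}
\Phi(x,y)\ge(x-1)_+^2+(y-1)_+^2\qquad(x,y\ge0).
\end{equation}
Indeed, if $x>1$ or $y>1$, then $Y^{-1}(y)\le x$ and the integrand is nonnegative. If $x>1$, the range $[1,x]$ contributes at least $(x-1)^2$. If $y>1$, the range $[1-y,0]$ contributes $(y-1)^2$.

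We have $\Phi_x=2(y-Y(x))$ and $\Phi_y=2(x-Y^{-1}(y))$. So $\Phi-2xy$ is the sum of a $C^1$ piecewise quadratic in $x$ and one in $y$. Using $t_+^2=t^2-(-t)_+^2$ where needed, we can write
\[
\Phi=Q_\theta(x,y)-\sum_{j=1}^k\alpha_j(x)_+^2-\sum_{j=1}^k\beta_j(y)_+^2 .
\]
Here $Q_\theta$ is a quadratic polynomial, and $\alpha_j$, $\beta_j$ are nonconstant affine functions that vanish at $\xi_j$ and $Y(\xi_j)$, respectively. As $\theta\downarrow0$, their slopes tend to zero and $Q_\theta\to(x+y-1)^2$. Put
\begin{align*}
f_\theta={}&Q_\theta(x,y)+a^2+2a(1-x)+b^2+2b(1-y)\\
&+\sum_{j=1}^k\bigl(u_j^2-2u_j\alpha_j(x)+v_j^2-2v_j\beta_j(y)\bigr).
\end{align*}
Minimizing over $a,b,u_j,v_j\ge0$ and using \eqref{eq:Phi}, we get $f_\theta\in\cQ_+(D_{k+1})$. The function $f_\theta$ vanishes on the curve
\[
\Gamma_\theta:\quad 0<x<1,\quad y=Y(x),\quad a=b=0,\quad u_j=\alpha_j(x)_+,\quad v_j=\beta_j(y)_+ .
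\]

\emph{The limit.} Decompose $f_\theta$ by the scheme. The summands are pointwise bounded, so their coefficients converge along some sequence $\theta\downarrow0$. The limit is a decomposition of $q+\sum(u_j^2+v_j^2)$. Set $u=v=0$ and use the statement after \eqref{eq:q}. It follows that one of the $g$-summands of $f_\theta$, say $g_\theta$, has a limit equal to $c(x+y-1)^2$ when all leaf variables vanish, with $c>0$.

\emph{Counting.} Along $\Gamma_\theta$, each monomial of $g_\theta$ is positive for $x$ in an open interval, possibly empty, and zero elsewhere. Suppose that $2m<k$. Then some $\xi_j$ is not an endpoint of any of the nonempty intervals. By passing to a subsequence, we may keep $j$ fixed. A monomial containing $u_j$ or $v_j$ vanishes on one side of $\xi_j$. By the choice of $j$, it vanishes on $\Gamma_\theta$ for all $x$ near $\xi_j$.

Let $R_\theta(x,y)$ be the value of $g_\theta$ at
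\[
a=b=u_j=v_j=0,\qquad u_i=\alpha_i(x)_+,\quad v_i=\beta_i(y)_+\quad(i\ne j).
\]
On a fixed small neighborhood of $(\xi_j,1-\xi_j)$, the function $R_\theta$ is analytic and nonnegative. Since $0\le g_\theta\le f_\theta$, it vanishes on two nonparallel segments issuing from $(\xi_j,Y(\xi_j))$. Its Hessian at that point is positive semidefinite with two independent null directions, so it is zero.

On the other hand, each monomial involving a leaf variable contributes a function that tends to zero with all its derivatives, because the slopes of $\alpha_i$ and $\beta_i$ tend to zero. Hence $R_\theta\to c(x+y-1)^2$ in $C^2$ on the neighborhood. The limit has a nonzero Hessian, a contradiction.
\end{proof}

\section{Necessity of block-clique graph structures}

\subsection{QOPs with linear terms}

Let $H$ be the sparsity graph of the quadratic part of a QOP. The next theorem applies to $\CPP(\widehat H)$. It also applies to the convex hull of $\phi_H(P)$ for any feasible region $P\subset\R^n_+$ that contains a neighborhood of the origin in $\R^n_+$, such as the unit box.

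\begin{theorem}\label{th:qop}
Let $C$ be convex, with $\phi_H((0,\delta)^n)\subset C\subset\CPP(\widehat H)$ for some $\delta>0$.
\begin{description}
\item{\rm(i)} If $H$ contains a path on $N\ge4$ nodes, then $w(C)\ge N+2$.
\item{\rm(ii)} Every connected component $H'$ of $H$ satisfies $\rho(H')\le9(2w(C)+3)^2$.
\end{description}
\end{theorem}

\begin{proof}
Let $m=w(C)<\infty$. By Theorem~\ref{th:scheme} and Lemma~\ref{le:face}, the family $\cQ_+$ of every minor of $H$ has an $(m,r)$-scheme for some $r$. Lemma~\ref{le:path} with $k=\lfloor N/2\rfloor-1$ gives (i). By Lemmas~\ref{le:path} and~\ref{le:double}, none of $P_{2m+4}$, $S_{2m+4}$ and $D_{2m+4}$ is a minor of $H$. Lemma~\ref{le:graph} gives (ii).
\end{proof}

\subsection{Equivalence of bounded width and bounded blocks}

A \emph{page} on an edge $uv$ of a block $B$ is a node whose neighbors in $B$ are exactly $u$ and $v$.

\begin{theorem}\label{th:main}
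Let $\mathcal G$ be a class of graphs, and let $L\ge0$. Assume that every block of every graph in $\mathcal G$ has at most $L$ pages on each edge. Assume also that each block is chordal, or is $3$-connected, or has a node adjacent to all its other nodes. Then the following are equivalent.
\begin{description}
\item{\rm(i)} The width $w(G)$ is bounded on $\mathcal G$.
\item{\rm(ii)} The graphs in $\mathcal G$ have block-clique extensions with cliques of bounded size.
\end{description}
\end{theorem}

\begin{proof}
Lemma~\ref{le:basic}(i) shows that (ii) implies (i). Conversely, let $w\le m$ on $\mathcal G$, and put $R=9(2m+3)^2$. Let $B$ be a block with at least three nodes. By Lemma~\ref{le:basic}(ii) and Theorem~\ref{th:qop},
\begin{equation}\label{eq:R}
\rho(H)\le R\quad\text{whenever $H$ is connected and $\widehat H$ is a minor of $B$.}
\end{equation}
We bound $|V(B)|$ in terms of $R$ and $L$.

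\emph{Case 1: $B=\widehat H$.} Then $H$ is connected, and its leaves adjacent to $v$ are the pages on the edge $0v$. Hence $|V(B)|\le R+L+1$.

\emph{Case 2: $B$ is $3$-connected.} By \cite{OOT}, for every $k\ge3$, each sufficiently large $3$-connected graph has the wheel with $k$ spokes or $K_{3,k}$ as a minor. That wheel contains $\widehat{P_k}$. Also $K_{3,2k+3}$ has $\widehat{D_k}$ as a minor, since three contractions make its side of size three a triangle. As $\rho(P_k)$ and $\rho(D_k)$ tend to infinity, \eqref{eq:R} bounds $|V(B)|$.

\emph{Case 3: $B$ is chordal.} Let $N_v$ be the subgraph induced by the neighbors of $v$. It is connected. Otherwise, a shortest path in $B-v$ between different components of $N_v$ would form, with $v$, an induced cycle of length at least four. Thus $\rho(N_v)\le R$ for all $v$.

Suppose that $v$ has degree greater than $2R+L$. Then more than $R+L$ leaves of $N_v$ are adjacent to a single node $u$ of $N_v$. They all belong to $N_u$, which has at most $R$ non-leaves. So more than $L$ of them are also leaves of $N_u$. For each such node $s$, the pair $\{u,v\}$ is a component of $N_s$, hence all of $N_s$. This gives more than $L$ pages on $uv$, a contradiction. So the degrees in $B$ are bounded.

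It remains to bound the diameter. Let $u$ and $v$ be at distance $d\ge2$, and join them by two internally disjoint paths. For $0<j<d$, the nodes at distance $j$ from $u$ contain a minimal $u$--$v$ separator. In a chordal graph, every such separator is a clique \cite{Dirac}. Hence each of these $d-1$ layers contains an edge between the interiors of the two paths. Contract one interior to a node and the other to a path on $d-1$ nodes, each incident with one of these edges. We obtain $\widehat{P_{d-1}}$ as a minor, and \eqref{eq:R} bounds $d$.
\end{proof}

\subsection{CPP cones that admit no reduction}

The \emph{square} $T^2$ of a graph $T$ joins the nodes at distance one or two in $T$.

\begin{theorem}\label{th:prime}
Let $T$ be connected and triangle-free. Assume that $T$ is not bipartite or has diameter at least four. Then
\[
w(T^2)=\dim\CPP(T^2)=|V(T)|+|E(T^2)|.
\]
\end{theorem}

\begin{proof}
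The upper bound is trivial. For the lower bound, consider
\[
f=\sum_v x_v^2-2\sum_{\mathrm{dist}(u,v)=1}x_ux_v+2\sum_{\mathrm{dist}(u,v)=2}x_ux_v ,
\]
where the last two sums run over unordered pairs. This form is nonnegative on the orthant \cite{HP}. To see this, take a minimizer on the simplex with minimal support. The support has no two nodes at distance two, because $f$ is affine when mass is moved between them. So it induces isolated nodes and disjoint edges, and $f$ is a sum of squares there.

Apply Theorem~\ref{th:scheme} to the scalings of $f$, with $\phi(x)$ the projection of $xx^T$. It suffices to show that in every decomposition of $f$, some $g_i$ contains all monomials of $f$.

The summands are dominated by $f$ near the origin. Hence $g_i$ and $h_i$ are homogeneous of degree two and one. For a path $u,v,s$ in $T$, the restriction of $f$ to these three variables is $(x_u-x_v+x_s)^2$. Set $x_v=1$ and apply Lemma~\ref{le:rigid} with $\lambda=(x_u,x_s)$. The restrictions of $g_i$ and $h_i$ are multiples of $(x_u-x_v+x_s)^2$ and $x_u-x_v+x_s$, respectively.

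Every edge of $T$ lies in such a path. So the coefficient $c_i$ of $x_v^2$ in $g_i$ does not depend on $v$, and $g_i$ contains all monomials of $f$ if $c_i>0$. Also, the coefficient of $x_v$ in $h_i$ changes sign along every edge.

If $T$ has an odd cycle, the latter coefficients all vanish, and so $\sum c_i=1$. Otherwise, take a shortest path between two nodes at distance four. Give its five variables the values $a,x,1,y,b$, and set the others to zero. Then $f$ becomes \eqref{eq:q}, and Lemma~\ref{le:chain} gives some $c_i>0$.
\end{proof}

\subsection{DNN relaxations}

DNN relaxations are SDPs, so here the order of the semidefinite cones is the quantity of interest.

\begin{theorem}\label{th:dnn}
Let $H$ have $S_k$ as a minor. Let $C$ be convex, with $\phi_H((0,\delta)^n)\subset C\subset\DNN(\widehat H)$ for some $\delta>0$. If $C$ has a formulation of type $(m,r)$, then $m\ge2k+1$ or $r\ge k+1$.
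\end{theorem}

\begin{proof}
By Theorem~\ref{th:scheme} and Lemma~\ref{le:face}(ii), $\cQ_D(S_k)$ has an $(m,r)$-scheme. Let $t$ be the center variable and $u_j,v_j$ the variables of the $j$th leg, with $u_j$ adjacent to $t$. Let $Z$ be defined by $u_j+v_j=1$ for all $j$, and put
\[
s=\Bigl(t-1-\sum_j u_j\Bigr)^2+2\sum_{i<j}v_iu_j .
\]
Substituting $v_i=1-u_i$ cancels all products $u_iu_j$ with $i\ne j$ and leaves a member of $\cQ(S_k)$. By Lemma~\ref{le:face}(i), $s$ has a decomposition on $Z$ with the exponent sets of the scheme.

Let $U_j$ be the face of $Z$ with $u_i=1$ for $i<j$ and $u_i=0$ for $i>j$. There $s=\ell_j^2$, where $\ell_j=t-j-u_j$. On the line $\ell_j=0$, the coordinates $t,u_j,v_j$ vanish at $u_j=-j,0,1$, so \eqref{eq:distinct} holds. Also $\ell_j=\ell_{j+1}\not\equiv0$ on $U_j\cap U_{j+1}$. By Lemma~\ref{le:rigid}, there is $c\ne0$ such that some $g_i$ equals $c\,\ell_j^2$ on every $U_j$, or some $h_i$ equals $c\,\ell_j$ on every $U_j$.

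We count terms as in Lemma~\ref{le:chain}. In the first case, $g_i$ contains $t^2$. For each $j$, it also contains $tu_j$ or $tv_j$, and a term of degree two in $u_j,v_j$. So $m\ge2k+1$. In the second case, $h_i$ contains $t$ and, for each $j$, one of $u_j$ and $v_j$. So $r\ge k+1$.
\end{proof}

\section{Examples of QOPs}

\subsection{Cliques that share two nodes}

If all cliques of a block-clique graph have at most four nodes, its CPP cone is described by DNN cones of order at most four \cite{KKT}. Now let $T$ be a tree on $n$ nodes with degrees at most three and diameter at least four. Then $T^2$ is chordal, its cliques have at most four nodes, and two maximal cliques share at most two nodes. By Theorem~\ref{th:prime}, its cone admits no reduction. For $T=P_n$ with $n\ge5$, this is the pentadiagonal pattern, of width $3n-3$.

\subsection{Dense QOPs}

Let $T$ be a $5$-cycle with one node replaced by $n-4$ pairwise nonadjacent copies. Then $T^2=K_n$, and $w(\CPP^n)=n(n+1)/2$ for $n\ge5$. In particular, $\CPP^n$ cannot be built from semidefinite cones together with completely positive and copositive cones of smaller order.

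\subsection{Box-constrained QOPs with a tridiagonal Hessian}

These problems are solvable in strongly polynomial time \cite{DK}. Nevertheless, for $n\ge4$, Theorem~\ref{th:qop} shows that the convex hull of $\phi_{P_n}([0,1]^n)$ has width at least $n+2$. Homogenizing the hull gives the upper bound $3n$.

\subsection{Sparse DNN relaxations}

The graph $\widehat{S_k}$ is chordal, has $2k+2$ nodes, and its maximal cliques are triangles. By Theorem~\ref{th:dnn}, any formulation of its DNN cone by semidefinite or DNN blocks has a block of at least half the original order.

For a pentadiagonal Hessian, $H=P_n^2$, contracting the odd-numbered nodes gives $S_{\lfloor n/4\rfloor}$ as a minor. So every SDP relaxation as strong as the DNN relaxation needs a block of order greater than $n/4$. The basic SDP relaxation needs only blocks of order four.

\section{Concluding remarks}

For the graphs covered by Theorem~\ref{th:main}, the block-clique decomposition of \cite{KKT} succeeds with cones of bounded size whenever any semialgebraic conic formulation does. Our lower bounds concern exact formulations that are valid for all data with a given sparsity pattern. They do not exclude approximations, or formulations that use further properties of the data. They also do not cover cones that are not semialgebraic, such as the exponential cone.

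Two questions remain open. The first is whether $w(\widehat H)$ is bounded when $H$ ranges over the stars. By Theorem~\ref{th:qop}, a connected $H$ with bounded $w(\widehat H)$ consists of a bounded graph and leaves attached to a single node. If the width is unbounded on stars, the assumption on pages in Theorem~\ref{th:main} can be removed. The second is whether the DNN relaxation for a tridiagonal Hessian has a formulation with blocks of bounded order.

\begin{thebibliography}{99}
\bibitem{Averkov} G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM J. Appl. Algebra Geom. 3 (2019) 128--151.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BKT} M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.
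\bibitem{Burer} S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, Math. Program. 120 (2009) 479--495.
\bibitem{DK} A. Del Pia and A. Khajavirad, Treewidth and the complexity of box-constrained quadratic programs, arXiv:2609.35595.
\bibitem{Dirac} G. A. Dirac, On rigid circuit graphs, Abh. Math. Sem. Univ. Hamburg 25 (1961) 71--76.
\bibitem{DJ} J. H. Drew and C. R. Johnson, The completely positive and doubly nonnegative completion problems, Linear Multilinear Algebra 44 (1998) 85--92.
\bibitem{Fawzi} H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Math. Program. 175 (2019) 109--118.
\bibitem{Fukuda} M. Fukuda, M. Kojima, K. Murota and K. Nakata, Exploiting sparsity in semidefinite programming via matrix completion I: General framework, SIAM J. Optim. 11 (2001) 647--674.
\bibitem{Gabl} M. Gabl, Sparse conic reformulation of structured QCQPs based on copositive optimization with applications in stochastic optimization, arXiv:2101.06219.
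\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248--264.
\bibitem{Grone} R. Grone, C. R. Johnson, E. M. S\'a and H. Wolkowicz, Positive definite completions of partial Hermitian matrices, Linear Algebra Appl. 58 (1984) 109--124.
\bibitem{HP} A. J. Hoffman and F. Pereira, On copositive matrices with $-1,0,1$ entries, J. Combin. Theory Ser. A 14 (1973) 302--309.
\bibitem{Khajavirad} A. Khajavirad, Tight semidefinite programming relaxations for sparse box-constrained quadratic programs, arXiv:2601.18545.
\bibitem{KKT} S. Kim, M. Kojima and K.-C. Toh, Doubly nonnegative relaxations are equivalent to completely positive reformulations of quadratic optimization problems with block-clique graph structures, arXiv:1903.07325.
\bibitem{KKA} M. Kojima, S. Kim and N. Arima, Local-to-global exactness of SDP relaxations for sparse QCQPs, arXiv:2606.21823.
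\bibitem{OOT} B. Oporowski, J. Oxley and R. Thomas, Typical subgraphs of 3- and 4-connected graphs, J. Combin. Theory Ser. B 57 (1993) 239--257.
\bibitem{Saunderson} J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, arXiv:1902.06401.
\bibitem{Scheiderer} C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26--44.
\bibitem{SM} N. Shaked-Monderer, SPN graphs: when copositive $=$ SPN, Linear Algebra Appl. 509 (2016) 82--113; corrigendum, arXiv:1712.05115.
\end{thebibliography}

\end{document}
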